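# Selfish Choice of Weights in Distributed Pareto Optimization over Unbalanced Networks: An Equilibrium Protocol for Scalar Decisions and Obstructions in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*— Subgradient protocols over unbalanced networks let every agent set its own row of the weight matrix, and these rows determine which Pareto optimal point is selected. This paper asks what happens when each agent picks its row from a prescribed compact convex set in its own interest. The objectives are strictly convex and Lipschitz, and the local convex constraints have a nonempty compact intersection. For a scalar decision variable, strong Nash equilibria exist and all have the same outcome. With suitable nonincreasing step lengths, a penalty protocol in which each agent takes the average that it likes best converges to this outcome, and no coalition can gain in the limit by choosing other weights. No payments are used. In the plane, equilibria can fail to exist and the protocol can circle forever. For squared-distance objectives and polytopes of rows, computing the scalar outcome is polynomially equivalent to solving simple stochastic games, and computing an approximate equilibrium in the plane is PPAD-hard.**

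***Index Terms*— Distributed multi-agent optimization, unbalanced networks, Pareto optimality, strong Nash equilibrium, stochastic games. AMS subject classification: 90C25, 91A15.**

## I. Introduction

Consensus-based subgradient methods [2] allow networked agents to reach a joint decision while each keeps its objective to itself. If the weight matrix $W$ is only right stochastic, such a method minimizes the sum of the objectives weighted by the left eigenvector $\pi$ of $W$, which gives a Pareto optimum [3], [4]. Masubuchi, Wada, Fujisaki and Dabbene [1] added local equality and inequality constraints by means of a penalty term. Their motivation for right stochastic weights is that no negotiation is required to set them.

This freedom has a side effect. The rows determine $\pi$, the vector $\pi$ determines the Pareto point, and the agents disagree about which Pareto point is best. Each agent therefore has a reason to tune its row. Which point results, and can a protocol find it?

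Existing work on unbalanced networks takes the weights as given, or removes their influence through the cooperation of the agents [5], [6]. State-dependent communication is studied in [7], also for cooperative agents. Strategic agents can be led to minimize the sum of their objectives by payments of Groves type [8], and such payments are necessary when the class of objectives is rich [9]. The closest games are those in which nodes choose links to raise their own centrality [10], [11], or choose self-weights to reduce the variance of a consensus estimate [12]. In [13], [14] agents also choose whom to listen to, but they need not reach a common decision. The rule in [13] of listening to those nearest to one's own view resembles the rule used below.

This paper answers the question for a scalar decision and strictly convex objectives. The game of choosing rows has a unique strong equilibrium outcome. The protocol of [1] converges to it if every agent greedily picks the admissible average with the smallest own cost. This rule uses only local data, yet it cannot be outplayed by a coalition that knows the whole problem and varies its weights arbitrarily in time. We then show that existence and convergence both fail in dimension two, and we study the computational cost of equilibria for squared-distance objectives.

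Two ideas are borrowed. The division of the agents into those who pull left and those who pull right is familiar from average voting games, where the weights are fixed and the votes are strategic [15], [16]. The optimization of a stationary distribution through an ergodic equation is classical in stochastic games [17] and has been applied to PageRank [18]. The link made here is that the greedy protocol performs value iteration for such a game, with the residual disagreement between the agents in the role of the value function.

Section II defines the game, and Section III gives the protocol and the results. Sections IV–VI contain the proofs. An example and conclusions follow in Sections VII and VIII.

**Notation**

Inequalities between vectors are elementwise. For $S\subset\{1,\dots,N\}$, $\mathbf 1_S\in\mathbf R^N$ is its indicator vector, and $\mathbf 1$ is the vector of ones. We put $\mathrm{sp}(z)=\max_i z^i-\min_i z^i$. The right and left derivatives of a convex function $f$ on $\mathbf R$ are $D^+f$ and $D^-f$.

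## II. Problem formulation

### A. Agents and admissible weights

Let $\mathcal A=\{1,\dots,N\}$. Agent $i$ has an objective $f^i:\mathbf R^n\to\mathbf R$ and constraints $g^i(x)\le0$, $h^i(x)=0$. It receives data from the agents in $\mathcal J^i\subset\mathcal A\setminus\{i\}$. Put $G^i=\max\{g^i,\|h^i\|_\infty\}$ and $X=\{x:G^i(x)\le0,\ i\in\mathcal A\}$.

*Assumption 1:* The graph with edges $(j,i)$, $j\in\mathcal J^i$, is strongly connected.

*Assumption 2:* Each $f^i$ is strictly convex, $g^i$ is convex and $h^i$ is affine. The functions $f^i$ and $G^i$ are $L$-Lipschitz, and $X$ is nonempty and compact.

We also use positive definite quadratic objectives. These are tacitly modified outside a large ball so as to be Lipschitz and still strictly convex.

*Assumption 3:* Agent $i$ has a nonempty compact convex set $R^i$ of stochastic row vectors. Every $w\in R^i$ has $w^j>0$ exactly for $j\in\mathcal J^i\cup\{i\}$.

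A typical $R^i$ requires only that the agent give some minimum weight to itself and to each neighbor. Singletons correspond to the fixed matrix of [1].

Let $\mathcal R$ be the set of matrices whose $i$-th row lies in $R^i$ for all $i$. Let $\eta>0$ be a lower bound on their positive entries. By Assumption 1, every product of $N$ matrices from $\mathcal R$ has all entries at least $\eta^N$. Hence each $W\in\mathcal R$ has a unique stationary probability vector $\pi(W)$, and $\pi(W)\ge\eta^N\mathbf 1$.

### B. The weight game

The *outcome* of $W\in\mathcal R$ is the Pareto optimal point associated with $W$ in [1]:
$$x(W)=\arg\min_{x\in X}\sum_{i\in\mathcal A}\pi^i(W)f^i(x).\tag{1}$$
The minimizer is unique and hence continuous in $W$. In the *weight game*, agent $i$ chooses row $i$ and incurs the cost $f^i(x(W))$.

A matrix is an *$\varepsilon$-Nash equilibrium* if no agent can lower its cost by more than $\varepsilon$ by changing its row. For $\varepsilon=0$ it is a *Nash equilibrium*. It is a *strong equilibrium* if no nonempty coalition can change its rows so that the cost of every member strictly decreases.

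*Problem 1:* Determine the equilibrium outcomes, and reach them by a protocol that exchanges only decision variables.

## III. Distributed protocol and main results

*Protocol 1:* Agent $i$ proceeds as follows.

1) Start from any $x_1^i\in\mathbf R^n$, with $t=1$.

2) Receive $x_t^j$, $j\in\mathcal J^i$, and set
$$\xi_t^i=\arg\min\Big\{f^i(\xi):\ \xi=\sum_j w^jx_t^j,\ w\in R^i\Big\}.\tag{2}$$

3) Take $u_t^i\in\partial f^i(\xi_t^i)$. Take $\tilde v_t^i\in\partial G^i(\xi_t^i)$ if $G^i(\xi_t^i)>c_t$, and $\tilde v_t^i=0$ otherwise. Set
$$x_{t+1}^i=\xi_t^i-a_tu_t^i-b_t\tilde v_t^i.\tag{3}$$

4) Increase $t$ by one and return to Step 2.

The update (3) is that of [1]. The new element is (2).

*Assumption 4:* The sequences $a_t,b_t,c_t$ are positive and tend to zero, $a_t$ and $b_t$ are nonincreasing, $\sum_ta_t=\infty$, and $a_t/b_t\to0$.

For $n=1$, write $X=[\alpha,\beta]$. Let $p^i\in[-\infty,\infty]$ be the point to the left of which $f^i$ decreases and to the right of which it increases. For $y\in\mathbf R$ define
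$$S(y)=\{i:p^i>y\},\qquad r(y)=\big(-D^+f^i(y)\big)_{i\in\mathcal A},$$
$$\Lambda(y)=\max_{\text{rows of }S(y)}\ \min_{\text{other rows}}\ \pi(W)^\top r(y).\tag{4}$$
Thus $\Lambda(y)$ is the rightward pull at $y$ when the agents who prefer larger values play against the rest. Let $x_*$ be the projection onto $X$ of $\sup\{y:\Lambda(y)>0\}\in[-\infty,\infty]$.

*Theorem 1:* Let $n=1$ and let Assumptions 1–4 hold.

(i) A strong equilibrium exists, and every strong equilibrium has the outcome $x_*$. In particular, $x_*$ is Pareto optimal. If the outcome of a Nash equilibrium is an interior point of $X$ at which all $f^i$ are differentiable, it also equals $x_*$.

(ii) Under Protocol 1, $x_t^i\to x_*$ and $\xi_t^i\to x_*$ for all $i$ and all initial values.

(iii) Suppose that the agents in a set $C\subset\mathcal A$ replace (2) by averages with arbitrary rows $w_t^i\in R^i$. Then $x_t^i-x_t^j\to0$ for all $i,j$, the iterates are bounded, and their cluster points lie in $X$. Every cluster point $y\ne x_*$ satisfies $f^i(y)>f^i(x_*)$ for some $i\in C$.

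The rows in (iii) may depend on the entire history and on the functions of all agents. So (2) is an ex post equilibrium, also against coalitions, for the costs $\limsup_t f^i(x_t^i)$.

The restriction to $n=1$ cannot be dropped.

*Theorem 2:* For $n=2$ there are instances with quadratic objectives, satisfying Assumptions 1–4, of each of the following kinds.

(i) There are four agents, and the weight game has no Nash equilibrium.

(ii) There are nine agents and, from a suitable initial value, Protocol 1 achieves consensus while the mean of the iterates winds infinitely often around the origin within $1/8\le\|x\|\le4$.

Call an instance *Euclidean* if $f^i(x)=\frac12\|x-p^i\|^2$ with rational $p^i$, the set $X$ is a cube containing all $p^i$, and each $R^i$ is the convex hull of a given list of rational rows. Then $x(W)=\sum_i\pi^i(W)p^i$.

*Theorem 3:* Under Assumptions 1 and 3, every Euclidean instance has a Nash equilibrium. For these instances the following hold.

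(i) For $n=1$, computing $x_*$ is polynomial-time Turing equivalent to solving simple stochastic games [19].

(ii) There is a constant $c>0$ such that, for $n=2$ and $p^i\in[-1,1]^2$, computing a $(c/N^2)$-Nash equilibrium is PPAD-hard.

## IV. Proof of Theorem 1

### A. An auxiliary zero-sum game

For $\vartheta\in[0,1]^N$ define $T_\vartheta:\mathbf R^N\to\mathbf R^N$ by
$$(T_\vartheta z)^i=\vartheta^i\max_{w\in R^i}wz+(1-\vartheta^i)\min_{w\in R^i}wz.$$
A set $S$ written in place of $\vartheta$ stands for $\mathbf 1_S$. The map $T_\vartheta$ is order preserving, and $T_\vartheta(\delta z+c\mathbf 1)=\delta T_\vartheta z+c\mathbf 1$ for $\delta\ge0$ and $c\in\mathbf R$.

The $i$-th entry of $T_\vartheta z-T_\vartheta z'$ lies between the minimum and the maximum of $w(z-z')$ over the convex set $R^i$. Therefore
$$T_\vartheta z-T_\vartheta z'=W(z-z')\quad\text{for some }W\in\mathcal R.\tag{5}$$
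In particular, $T_\vartheta z=Wz$ for some $W\in\mathcal R$. The next lemma is a version of the standard ergodic equation [17].

*Lemma 1:* For each $\vartheta$ and each $r\in\mathbf R^N$ there is a unique number $\lambda=\lambda(\vartheta,r)$ such that
$$T_\vartheta z+r=z+\lambda\mathbf 1\tag{6}$$
has a solution $z$. It is continuous in $(\vartheta,r)$. If $\vartheta\le\vartheta'$ and $r\le r'-c\mathbf 1$, then $\lambda(\vartheta,r)\le\lambda(\vartheta',r')-c$.

*Proof:* The map $z\mapsto T_\vartheta z+r$ acts on $\mathbf R^N/\mathbf R\mathbf 1$ with the norm $\mathrm{sp}$. By (5), its $N$-th iterate is a contraction with factor $1-\eta^N$. The map thus has a unique fixed point, which depends continuously on $(\vartheta,r)$. This proves the first two claims.

For the last claim, let $(z,\lambda)$ and $(z',\lambda')$ be the two solutions, and let $i$ maximize $z^i-z'^i$. Then $(T_\vartheta z)^i\le(T_{\vartheta'}z')^i+z^i-z'^i$. Substituting (6) gives $\lambda-r^i\le\lambda'-r'^i$. ∎

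Let $z$ solve (6) and let $W\in\mathcal R$. Multiplying (6) by $\pi(W)^\top$ shows that
$$Wz\le T_\vartheta z\ \Rightarrow\ \pi(W)^\top r\le\lambda,\qquad Wz\ge T_\vartheta z\ \Rightarrow\ \pi(W)^\top r\ge\lambda.\tag{7}$$
Hence $\Lambda(y)=\lambda(S(y),r(y))$. By Lemma 1 and strict convexity, $\Lambda$ is strictly decreasing and right continuous. Its left limit at $y$ is $\lambda(S^-(y),r^-(y))$, where
$$S^-(y)=\{i:p^i\ge y\},\qquad r^-(y)=\big(-D^-f^i(y)\big)_{i\in\mathcal A}\ \ge\ r(y).$$
The definition of $x_*$ now gives
$$x_*<\beta\ \Rightarrow\ \Lambda<0\text{ on }(x_*,\infty),\qquad x_*>\alpha\ \Rightarrow\ \Lambda>0\text{ on }(-\infty,x_*).\tag{8}$$
We will also use the optimality conditions for (1):
$$\begin{aligned}x(W)>y&\iff\pi(W)^\top r(y)>0&&(\alpha\le y<\beta),\\ x(W)<y&\iff\pi(W)^\top r^-(y)<0&&(\alpha<y\le\beta).\end{aligned}\tag{9}$$

### B. Equilibria

*Existence.* For $\theta\in[0,1]$ put
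$$\vartheta_\theta=(1-\theta)\mathbf 1_{S(x_*)}+\theta\mathbf 1_{S^-(x_*)},\qquad r_\theta=(1-\theta)r(x_*)+\theta r^-(x_*),$$
and let $\lambda_\theta=\lambda(\vartheta_\theta,r_\theta)$. By (8), $\lambda_0\le0$ if $x_*<\beta$, and $\lambda_1\ge0$ if $x_*>\alpha$. By continuity there is a single $\theta$ such that $\lambda_\theta\le0$ if $x_*<\beta$, and $\lambda_\theta\ge0$ if $x_*>\alpha$. Let $z$ solve (6) for $(\vartheta_\theta,r_\theta)$, and choose $W_*\in\mathcal R$ with $W_*z=T_{\vartheta_\theta}z$.

Suppose that $W$ differs from $W_*$ only in rows with $p^i>x_*$. These rows of $W_*$ maximize $wz$, so $Wz\le T_{\vartheta_\theta}z$. If $x_*<\beta$, then (7) yields
$$\pi(W)^\top r(x_*)\le\pi(W)^\top r_\theta\le\lambda_\theta\le0,$$
and $x(W)\le x_*$ by (9). If $x_*=\beta$, this conclusion is trivial. In the same way, $x(W)\ge x_*$ if only rows with $p^i<x_*$ are changed. Taking $W=W_*$ gives $x(W_*)=x_*$.

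A coalition whose members all prefer some $y>x_*$ to $x_*$ consists of agents with $p^i>x_*$, and so it cannot obtain $y$. The same holds on the left. Thus $W_*$ is a strong equilibrium.

*Uniqueness.* Suppose that $y=x(W)<x_*$. Then $\Lambda(y)>0$ by (8). Let $z$ solve (6) for $(S(y),r(y))$. Form $W'$ from $W$ by giving each agent of $S(y)$ a row that maximizes $wz$. Then $W'z\ge T_{S(y)}z$, so $\pi(W')^\top r(y)>0$ and $x(W')>y$. In particular, $S(y)\ne\emptyset$.

By continuity, some matrix on the segment from $W$ to $W'$ has its outcome strictly between $y$ and $\min_{i\in S(y)}p^i$. All members of $S(y)$ gain, so $W$ is not a strong equilibrium.

Suppose in addition that $y$ is interior to $X$ and that all $f^i$ are differentiable at $y$. Then $\pi(W)^\top r(y)=0$, so $r(y)=\zeta-W\zeta$ for some $\zeta\in\mathbf R^N$. For every $W''\in\mathcal R$,
$$\pi(W'')^\top r(y)=\pi(W'')^\top(W''-W)\zeta.\tag{10}$$
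Taking $W''=W'$ shows that $((W'-W)\zeta)^i>0$ for some $i\in S(y)$. Now let $W''$ be $W$ with only row $i$ replaced by that of $W'$. By (10) and (9), $x(W'')>y$. A partial move toward $W''$ benefits agent $i$, so $W$ is not a Nash equilibrium.

If $y=x(W)>x_*$, then $\lambda(S^-(y),r^-(y))<0$ by (8) and monotonicity. Both arguments apply with the agents outside $S^-(y)$ switching to minimizing rows. This proves (i).

### C. Consensus and boundedness

In this subsection all agents may use arbitrary admissible rows. Write $x_t=(x_t^i)_{i\in\mathcal A}$ and $\xi_t=(\xi_t^i)_{i\in\mathcal A}$. By (3),
$$\mathrm{sp}(x_{t+N})\le(1-\eta^N)\,\mathrm{sp}(x_t)+2NL(a_t+b_t).$$
It follows that
$$\mathrm{sp}(x_t)\to0,\qquad\xi_t-x_t\to0,\qquad x_{t+1}-x_t\to0.\tag{11}$$

*Lemma 2:* Let $\{\delta_t\}$ be $\{a_t\}$ or $\{b_t\}$, and let $\lambda(\vartheta,r)<0$. Suppose that, for all large $t$,
$$x_t>y\mathbf 1\ \Rightarrow\ x_{t+1}\le T_\vartheta x_t+\delta_tr.$$
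Then $\limsup_tx_t^i\le y$ for all $i$. If the three inequalities in the hypothesis are reversed, then $\liminf_tx_t^i\ge y$ for all $i$.

*Proof:* Take a solution $z\le0$ of (6) and put $V_t=\max_i(x_t^i-\delta_tz^i)$, so that $x_t\le V_t\mathbf 1+\delta_tz$. If $t$ is large and $x_t>y\mathbf 1$, then
$$x_{t+1}\le V_t\mathbf 1+\delta_t(T_\vartheta z+r)=(V_t+\lambda\delta_t)\mathbf 1+\delta_tz\le(V_t+\lambda\delta_t)\mathbf 1+\delta_{t+1}z.$$
The last step uses $z\le0$ and $\delta_{t+1}\le\delta_t$. Hence $V_{t+1}\le V_t+\lambda\delta_t$.

By (11), $V_t-x_t^i\to0$ and $V_{t+1}-V_t\to0$. Fix $\varepsilon>0$. For large $t$, $V_t>y+\varepsilon$ implies $V_{t+1}\le V_t+\lambda\delta_t$, while $V_t\le y+\varepsilon$ implies $V_{t+1}\le y+2\varepsilon$. Since $\lambda<0$ and $\sum_t\delta_t=\infty$, we have $V_t\le y+2\varepsilon$ for all large $t$.

For the reversed statement, take $z\ge0$ and use the minimum in $V_t$. ∎

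Since $G^i\le0$ on $X$ and $c_t>0$, convexity gives
$$\xi_t^i>\alpha\ \Rightarrow\ \tilde v_t^i\ge0,\qquad\xi_t^i<\beta\ \Rightarrow\ \tilde v_t^i\le0.\tag{12}$$

*Lemma 3:* The iterates are bounded and their cluster points lie in $X$.

*Proof:* Let $y>\beta$. Choose $k$ with $G^k(y)>0$ and put $\kappa=G^k(y)/(y-\beta)$. If $t$ is large and $x_t>y\mathbf 1$, then $G^k(\xi_t^k)\ge G^k(y)>c_t$ and $\tilde v_t^k\ge\kappa$. By (12) and $a_t/b_t\to0$,
$$x_{t+1}\le T_{\mathcal A}x_t+La_t\mathbf 1-\kappa b_t\mathbf 1_{\{k\}}\le T_{\mathcal A}x_t+b_tr,\qquad r=\kappa\big(\tfrac12\eta^N\mathbf 1-\mathbf 1_{\{k\}}\big).$$
By (7), $\lambda(\mathcal A,r)=\pi(W)^\top r$ for some $W\in\mathcal R$. This is negative because $\pi^k(W)\ge\eta^N$. Lemma 2 gives $\limsup_tx_t^i\le y$. The case $y<\alpha$ is symmetric. ∎

### D. Proof of convergence

We complete the proof of (iii). Statement (ii) then follows by taking $C=\emptyset$. Let $y'$ be a cluster point with $f^i(y')\le f^i(x_*)$ for all $i\in C$. We must show that $y'=x_*$.

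Suppose that $y'>x_*$. Then $x_*<\beta$ by Lemma 3, and $p^i>x_*$ for all $i\in C$. Choose $y\in(x_*,y')$ with $C\subset S(y)$, and consider a time at which $x_t>y\mathbf 1$. An agent outside $S(y)$ obeys (2), and its objective increases on $[y,\infty)$. It therefore takes the smallest admissible average. Every other agent takes at most the largest one, so
$$\xi_t\le T_{S(y)}x_t.$$
Moreover $u_t^i\ge D^+f^i(y)$, and $\tilde v_t^i\ge0$ by (12). Thus $x_{t+1}\le T_{S(y)}x_t+a_tr(y)$. Since $\Lambda(y)<0$ by (8), Lemma 2 gives $y'\le y$, a contradiction.

Suppose that $y'<x_*$. Then $x_*>\alpha$, and we can choose $y\in(y',x_*)$ with $p^i<y$ for all $i\in C$. When $x_t<y\mathbf 1$, the agents in $S(y)$ obey (2) and take the largest admissible average. Also $u_t^i\le D^+f^i(y)$ and $\tilde v_t^i\le0$ for all $i$. Thus $x_{t+1}\ge T_{S(y)}x_t+a_tr(y)$. Since $\Lambda(y)>0$, Lemma 2 gives $y'\ge y$, again a contradiction. ∎

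*Remark 1:* For $i\in C$, the derivative $D^+f^i(y)$ is negative in the first case and positive in the second. The bounds on $u_t^i$ therefore survive multiplication of $u_t^i$ by factors in $[0,1]$, and (iii) covers such deviations as well. Consequently, if agents may also inflate their subgradients up to fixed factors, then using the full factor together with (2) is an equilibrium in the same sense.

## V. Proof of Theorem 2

### A. A game without equilibrium

Take the complete graph on four agents, $g^i(x)=\|x\|-1$, and $f^i(x)=\frac12\|x-p^i\|^2$ with
$$p^1=(0,1),\quad p^2=(0,-1),\quad p^3=(8,2),\quad p^4=(-8,2).$$
Agents 3 and 4 have only the uniform row. Agent $i\in\{1,2\}$ has the rows $\frac14(1,1,1+\theta_i,1-\theta_i)$ with $|\theta_i|\le\frac12$. With $s=\theta_1+\theta_2$,
$$\pi(W)=\big(\tfrac14,\ \tfrac14,\ \tfrac14+\tfrac s{16},\ \tfrac14-\tfrac s{16}\big)^\top,\qquad\sum_i\pi^ip^i=(s,1).$$
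The outcome is the projection of $(s,1)$ onto the unit disc. The costs of agents 1 and 2 are therefore $1-(1+s^2)^{-1/2}$ and $1+(1+s^2)^{-1/2}$. The only best reply of agent 1 makes $s=0$, and at $s=0$ every change of $\theta_2$ benefits agent 2. This proves (i).

### B. Perpetual rotation

Let $J$ be the counterclockwise rotation by a right angle, and write $x'=(x+Jx)/\sqrt2$. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and put $d_k=Je_k$. Let $Q_k$ be the reflection matrix taking $d_k$ to $(e_k-d_k)/\sqrt2$. It is symmetric, so $\langle d_k,Q_kx\rangle=\langle e_k,x'\rangle$.

The agents are labeled $k$, $k+$, $k-$ for $k=1,2,3$, and the graph is complete. For a small $\varepsilon\in(0,1/81)$, put
$$f^k(x)=\tfrac12\|x-\varepsilon^{-2}d_k\|^2,\qquad f^{k\pm}(x)=\tfrac12\|x\|^2\mp81\Big(\langle e_k,x\rangle+\tfrac\varepsilon2\langle x,Q_kx\rangle\Big).$$
Every agent has the constraint $\|x\|-10\le0$. Agents $k\pm$ have only the uniform row. Agent $k$ gives weight $(1\pm\theta_k/2)/9$ to $k\pm$, where $|\theta_k|\le1$, and weight $1/9$ to each remaining agent.

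Let $a_t=1/(t+t_0)$, $b_t=a_t^{0.7}$ and $c_t=a_t^{0.2}$, with $t_0$ large. All agents start at one point of norm 1. Let $\bar x_t$ be the arithmetic mean of the iterates, and let $K=\{x:1/8\le\|x\|\le4\}$.

We show by induction that $\bar x_t\in K$ and that the penalty terms vanish. The induction starts with $\bar x_2=(1-a_1)\bar x_1$. Suppose that $\bar x_1,\dots,\bar x_{t+1}\in K$ and that no penalty has acted up to time $t$.

Put $x=\bar x_t$ and $\omega_k=e_k+\varepsilon Q_kx$. Since $\xi_t^{k\pm}=x$, we have $x_{t+1}^{k+}-x_{t+1}^{k-}=162a_t\omega_k$. The averages available to agent $k$ at time $t+1$ are thus
$$\xi=\bar x_{t+1}+9\theta_ka_t\omega_k.$$
They have norm at most 5 for large $t_0$, so no penalty acts at time $t+1$. The nine gradients sum to $\sum_i\xi_{t+1}^i$, because $\sum_kd_k=0$. Hence, with the values $\theta_k$ chosen at time $t+1$,
$$\bar x_{t+2}=(1-a_{t+1})(\bar x_{t+1}+a_tv),\qquad v=\sum_k\theta_k\omega_k.\tag{13}$$

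The derivative of $f^k(\xi)$ with respect to $\theta_k$ has the sign of
$$\langle\xi,\omega_k\rangle-\varepsilon^{-1}\langle e_k,x'\rangle,$$
and $|\langle\xi,\omega_k\rangle|\le6$. So (2) selects $\theta_k=\operatorname{sgn}\langle e_k,x'\rangle$ whenever $|\langle e_k,x'\rangle|>6\varepsilon$.

The vector $v_0=\sum_k\theta_ke_k$ lies in the regular hexagon $\sum_k[-e_k,e_k]$, which has circumradius 2 and inradius $\sqrt3$. Therefore $\|v_0\|\le2$ and
$$\langle v_0,x'\rangle\ge\sum_k|\langle e_k,x'\rangle|-36\varepsilon\ge\sqrt3\,\|x\|-36\varepsilon.$$
Uniformly on $K$, the component of $v_0$ along $x'$ is at least $\sqrt3-O(\varepsilon)$, and so its component along $Jx'$ has modulus at most $1+O(\varepsilon)$. We have $x=(x'-Jx')/\sqrt2$, $Jx=(x'+Jx')/\sqrt2$ and $v=v_0+O(\varepsilon)$. Since $(\sqrt3-1)/\sqrt2>1/2$, we can fix $\varepsilon$, independently of $t$ and $t_0$, so that
$$\|v\|\le\tfrac52,\qquad\langle v,x\rangle\ge\tfrac12\|x\|,\qquad\langle v,Jx\rangle\ge\tfrac12\|x\|.\tag{14}$$

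The previous step gives $\bar x_{t+1}-x=O(a_t)$, and (13) then gives
$$\bar x_{t+2}-\bar x_{t+1}=a_t(v-x)+O(a_t^2),$$
with constants independent of $t$ and $t_0$. For large $t_0$ this step has length less than $1/8$. By (14), it increases the norm if $\|\bar x_{t+1}\|\le1/4$ and decreases the norm if $\|\bar x_{t+1}\|\ge3$. Hence $\bar x_{t+2}\in K$, which completes the induction.

By (14), the same step increases the polar angle by at least $a_t/8-O(a_t^2)$. These increments have infinite sum. Finally $x_{t+1}^i-\bar x_t=O(a_t)$ for all $i$, so consensus holds. This proves (ii). ∎

## VI. Proof of Theorem 3

### A. Existence

Let $W,W'\in\mathcal R$ differ only in row $i$, and let $\pi,\pi'$ be their stationary vectors. For $\theta\in[0,1]$, the vector $(1-\theta)\pi/\pi^i+\theta\pi'/\pi'^i$ has $i$-th entry 1. Direct multiplication shows that it is stationary for $(1-\theta)W+\theta W'$. The outcome of this matrix therefore lies on the segment between $x(W)$ and $x(W')$.

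So each cost is continuous in $W$ and quasiconvex in the agent's own row. A game with such costs and compact convex strategy sets has a Nash equilibrium [20].

### B. Embedding stochastic games

Consider a turn-based stochastic game with $m$ states, transition probabilities $P(s'|s,k)$ for the actions $k$ at state $s$, discount factor $\gamma\in(0,1)$, and rewards $\rho(s,k)\in[-1,1]^n$. For a stationary randomized strategy profile $\sigma$, let $P^\sigma$ and $\rho^\sigma$ be the averaged data, and put
$$V^\sigma=(1-\gamma)(I-\gamma P^\sigma)^{-1}\rho^\sigma.$$
The owner of state $s$ maximizes $\langle d_s,V^\sigma\rangle$. Zero-sum games have $n=1$ and $d_s=\pm1$. General two-player games have $n=2$ and $d_s\in\{(1,0),(0,1)\}$.

*Lemma 4:* Let $n\le2$, let $q$ be a positive probability vector on the states, and let $M>0$, with all data rational. One can construct in polynomial time a Euclidean instance with $N=2m+2^n$ and the following properties. Each state $s$ is an agent with $p^s=Md_s$, whose rows are given by the mixed actions at $s$. All other agents have a single row. The matrix $W^\sigma$ given by $\sigma$ satisfies
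$$x(W^\sigma)=\sum_sq(s)V^\sigma(s)\in[-1,1]^n.\tag{15}$$

*Proof:* Add an agent $\tilde s$ for each state $s$ and an agent $e$ for each $e\in\{\pm1\}^n$. Define preliminary rows as follows.

- Agent $\tilde s$ gives weight 1 to $s$.
- Agent $e$ gives weight $q(s)$ to each $\tilde s$.
- Under action $k$, agent $s$ gives weight $\gamma P(s'|s,k)+\frac{1-\gamma}2q(s')$ to each $\tilde s'$, and weight $\frac{1-\gamma}2\prod_{l=1}^n\big(\frac12+\frac14e_l\rho_l(s,k)\big)$ to each $e$.

Average every row with the agent's own unit row, which leaves stationary vectors unchanged. Assumptions 1 and 3 then hold.

Let $\mu^\top=(1-\gamma)q^\top(I-\gamma P^\sigma)^{-1}$. Since $\mu^\top=\gamma\mu^\top P^\sigma+(1-\gamma)q^\top$, there is a stationary measure $\nu$ with
$$\nu(s)=\nu(\tilde s)=\mu(s),\qquad\sum_e\nu(e)=\frac{1-\gamma}2,\qquad\sum_e\nu(e)\,e=\frac{1-\gamma}4\sum_s\mu(s)\rho^\sigma(s).$$
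Its total mass is $(5-\gamma)/2$. Set
$$p^{\tilde s}=-Md_s,\qquad p^e=\frac{2(5-\gamma)}{1-\gamma}\,e.$$
The contributions of $s$ and $\tilde s$ cancel. This leaves $x(W^\sigma)=\sum_s\mu(s)\rho^\sigma(s)$, which is (15). ∎

### C. The scalar case

Andersson and Miltersen [21] proved that solving simple stochastic games is polynomial-time Turing equivalent to computing the values of turn-based zero-sum stochastic games with data in binary. This holds both for discounted payoff and for mean payoff.

Given a discounted zero-sum game, apply Lemma 4 with $M=2$. Let $\sigma$ be a pair of optimal stationary strategies [22], with value vector $V$. All outcomes lie in $[-1,1]$. A coalition that gains by raising the outcome therefore contains no state of the minimizer. By optimality and (15), such a coalition cannot raise the outcome. The same holds for lowering it. So $W^\sigma$ is a strong equilibrium, and Theorem 1 gives $x_*=q^\top V$. Using $m$ linearly independent vectors $q$, we recover $V$.

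Conversely, in a Euclidean instance,
$$\Lambda(y)=\lambda(S(y),p)-y,\qquad p=(p^i)_{i\in\mathcal A}.$$
Equation (6) for $(S,p)$ is the optimality equation of a turn-based mean-payoff game. Its states are the agents, the maximizer owns $S$, the actions are the listed rows, and the reward at $i$ is $p^i$. Its value is $\lambda(S,p)$. At most $N+1$ sets $S(y)$ occur. Their values determine the piecewise affine function $\Lambda$, and hence $x_*$. This proves (i).

### D. The planar case

Daskalakis, Golowich and Zhang [23, Theorem 3.1] proved that the following problem is PPAD-hard for some constant $\varepsilon_0>0$. Given a two-player turn-based game with $\gamma=1/2$, find a stationary $\sigma$ such that neither player can raise its entry of $V^\sigma(s)$, at any state $s$, by more than $\varepsilon_0$.

Fix an integer $B\ge\max\{18,4/\varepsilon_0\}$. Apply Lemma 4 with uniform $q$ and $M=Bm$. Let $W$ be a 1-Nash equilibrium, and find $\sigma$ with $W=W^\sigma$ by linear programming.

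Up to a constant, the cost of agent $s$ is $\frac12\|x\|^2-M\langle d_s,x\rangle$, and the first term lies in $[0,1]$ at every outcome. So no change of action at $s$ raises $\langle d_s,x\rangle$ by more than $2/M$. Define
$$A(s,k)=(1-\gamma)\rho(s,k)+\gamma\sum_{s'}P(s'|s,k)V^\sigma(s')-V^\sigma(s).$$
For any profile $\tau$, let $A^\tau(s)$ be the average of $A(s,\cdot)$ under $\tau$. It vanishes at the states where $\tau$ agrees with $\sigma$, and
$$V^\tau-V^\sigma=(I-\gamma P^\tau)^{-1}A^\tau.\tag{16}$$

If $\tau$ differs from $\sigma$ only by playing $k$ at $s$, then (15) and (16) show that the outcome moves by $A(s,k)$ times a factor of at least $q(s)=1/m$. Hence $\langle d_s,A(s,k)\rangle\le2m/M$ for all $s$ and $k$. Applying (16) to an arbitrary deviation of one player, we see that its gain at any state is at most $4m/M\le\varepsilon_0$.

Finally, divide all $p^i$ by $M$. Since $p^e=18e$, the resulting points lie in $[-1,1]^2$. The tolerance becomes $M^{-2}\ge B^{-2}N^{-2}$. This proves (ii) with $c=B^{-2}$. ∎

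## VII. Numerical example

The following example can be checked by hand. Take the complete graph on three agents, $X=[0,6]$, and $f^i(x)=\frac12(x-p^i)^2$ with $p=(0,4,6)^\top$. Every weight must be at least $1/6$.

If each agent puts as much weight as possible on itself, then $\pi$ is uniform and the outcome is $10/3$. To find the equilibrium outcome, note that $S(y)=\{2,3\}$ for $0\le y<4$. Equation (6) for $(\{2,3\},p)$ is solved by $z=(0,10,12)^\top$ and $\lambda=11/3$. Hence
$$W_*=\frac16\begin{bmatrix}4&1&1\\1&1&4\\1&1&4\end{bmatrix},\qquad\pi(W_*)=\Big(\frac13,\frac16,\frac12\Big)^{\!\top},\qquad x_*=\frac{11}3.$$
Agent 2 gains by listening to the more extreme agent 3, although this halves its own weight $\pi^2$. The weight game thus differs from the centrality games of [10], [11]. By Theorem 1, Protocol 1 converges to $11/3$ from every initial value.

## VIII. Conclusions

Letting agents choose their own weights turns distributed Pareto optimization into a game. For a scalar decision and under Assumptions 1–4, this game has one strong equilibrium outcome. The greedy local rule reaches it and is stable against every coalitional change of weights, without payments. In the plane, both the existence of equilibria and the convergence of the rule can fail, and approximate equilibria of Euclidean instances are PPAD-hard to compute.

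The results concern the choice of weights and, by Remark 1, bounded rescaling of subgradients. They do not cover agents who falsify their constraints or send arbitrary messages.
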